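# A Betti Number Threshold for Adversarial Contrastive Training with Rigid Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee for Adversarial Contrastive Training (ACT) assumes that a fixed number of augmentations brings any two typical members of a class arbitrarily close. Rotations cannot do this. We determine what ACT achieves with $m$ rotations when the classes are parallel copies of an orbit, of dimension at least four, of a compact connected group. The encoders are sufficiently deep and wide ReLU networks with one output per class and a norm budget $\mathcal K$ large enough to separate the classes. Up to an arbitrarily small change in the exponent, the number of unlabeled samples needed for all empirical minimizers to classify well is
$$\mathcal K^{\,2+b/(m-1)},$$
where $b$ is the first Betti number of the orbit. Below this threshold, for every choice of rotations, some encoder has zero empirical risk and carries no information about the label. Above it, for almost every choice of $m\ge3$ rotations, every minimizer classifies well from one label per class. We also give an example satisfying the original augmentation assumption on which the error of the worst minimizer decays with exactly eight times the previously proved exponent.

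## 1 Introduction

Self-supervised learning replaces labels by augmentations. An encoder is trained to agree on different views of an input, and a penalty keeps it from becoming constant. How much unlabeled data this takes should depend on the size of the encoder class and on the augmentations.

Duan et al. (2024) give an end-to-end answer for ACT. They use $n$ unlabeled inputs in $[0,1]^d$, a family of $m$ Lipschitz augmentations, and ReLU networks with norm budget
$$\mathcal K=n^{\frac{d+1}{2(\alpha+d+1)}},\tag{1}$$
where $\alpha$ is the smoothness of the population minimizer. Without domain shift, the statistical term in their error bound is $n^{-\alpha/(8(\alpha+d+1))}$. They close by asking for lower bounds.

Their Assumption 4.3 keeps $m$ fixed and requires two typical members of a class to have views within distance $o(1/\mathcal K)$. Some augmentation must then squeeze a constant fraction of the class into a vanishing ball. The natural weaker hypothesis is that the only invariant functions are functions of the class. We study this hypothesis for rotations, which squeeze nothing.

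Uniform convergence of the risk needs $n\gg\mathcal K^2$. We show that classification can need far more data, and that the excess depends on the topology of a class. If a class manifold has first Betti number $b$, it carries $b$ independent angles, which the rotations shift. Some integer combination of these angles is almost unchanged by all $m$ augmentations. A network can compute this feature and cheaply memorize the small corrections that make it exactly invariant on the training set. We prove that, for generic rotations, no other way of fitting the data badly has a smaller norm exponent.

Table 1: The threshold for generic rotations, with $m\ge3$ and $D\ge4$.

| Class manifold | $b$ | Threshold for $n$ |
|---|---|---|
| Sphere $S^D$ | $0$ | $\mathcal K^2$ |
| Unitary group $U(r)$, $r\ge2$ | $1$ | $\mathcal K^{2+1/(m-1)}$ |
| Torus $\mathbb T^D$ | $D$ | $\mathcal K^{2+D/(m-1)}$ |

### 1.1 Related work

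**Theory of contrastive learning** The $(\sigma,\delta)$-augmentation condition comes from Huang et al. (2023) and also underlies Jiao et al. (2025). HaoChen et al. (2021) assume expansion of an augmentation graph, and HaoChen & Ma (2023) require expansion only against functions that the model can implement. Our Lemma B.6 proves an inequality of the latter kind for deep networks.

The closest negative result is that of Saunshi et al. (2022), who exhibit useless minimizers for unrestricted encoders and disjoint augmentations. In our generic setting every population minimizer is perfect, and we locate the norm at which useless empirical minimizers appear. Wang (2023) obtains optimal separation rates for manifolds, with exponents given by dimensions. Soleymani et al. (2026) use a few random group elements to impose invariance in supervised regression. We know of no earlier threshold of the form above.

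**Norm-constrained networks and compact groups** Resolving scale $h$ in dimension $D$ takes norm of order $h^{-(D+3)/2}$ with one hidden layer (Yang & Zhou, 2025), and Maiale (2026) lowers the exponent with two. We need an exponent close to $D/2$, and prove the required interpolation statement in Lemma B.2. Nakhleh & Nowak (2026) show that depth does not make oscillation along lines cheaper. Lemma B.5 is a related bound on groups. The contrast between abelian and semisimple groups in approximation by short words is classical; see Kuperberg (2023, Section 2.2).

### 1.2 Contributions

In the orbit model of Section 3.1, with dimension at least four and sufficient depth and width, we prove the following.

- The threshold for all ACT minimizers to succeed is $n=\mathcal K^{2+b/(m-1)}$. The lower bound holds for all rotations from the group, and the upper bound for generic ones.
- Under the tuning (1), the critical number of augmentations is $1+b(d+1)/(2\alpha)$. When the classes are close together, retuning the budget or choosing a minimizer of least norm does not avoid the lower bound.
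- Under (1) and a mild dimension condition, the worst minimizer has error exponent exactly $\alpha/(\alpha+d+1)$ in two cases: generic rotations with $b=0$, and an augmentation that satisfies Assumption 4.3 of Duan et al.

### 1.3 Organization

Section 2 recalls ACT. Section 3 gives the assumptions, the results and a proof sketch. Section 4 concludes. Appendix A explains the role of the Betti number, and Appendix B contains the proofs.

## 2 Adversarial Contrastive Training

### 2.1 Preliminaries and notation

Write $t_+=\max\{t,0\}$, $\{t\}$ for the fractional part, and $\|t\|_{\mathbb T}$ for the distance to the nearest integer. Let $\mathbb T=\mathbb R/\mathbb Z$.

A ReLU network with $L$ hidden layers, weights $\boldsymbol A_l$ and biases $\boldsymbol b_l$ has norm
$$\kappa=\|\boldsymbol A_L\|_\infty\prod_{l<L}\max\{\|(\boldsymbol A_l,\boldsymbol b_l)\|_\infty,1\},$$
where $\|\cdot\|_\infty$ is the largest absolute row sum. The class $\mathcal F=\mathcal{NN}_{d,d^*}(W,L,\mathcal K,B_1,B_2)$ consists of networks $f:[0,1]^d\to\mathbb R^{d^*}$ of width $W$ with $\kappa\le\mathcal K$ and $B_1\le\|f\|_2\le B_2$ on the whole cube.

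### 2.2 The estimator

The dataset $D_s$ contains two views $x_1^{(i)},x_2^{(i)}$ of each of $n$ independent draws from $P_s$. Each view uses an independent uniform element of the augmentation family $\mathcal A$. By Cauchy–Schwarz, maximizing over the adversary in the ACT objective gives
$$\widehat{\mathcal L}(f)=\frac1n\sum_{i=1}^n\|f(x_1^{(i)})-f(x_2^{(i)})\|_2^2+\lambda\Big\|\frac1n\sum_{i=1}^nf(x_1^{(i)})f(x_2^{(i)})^\top-I\Big\|_F^2,\qquad\lambda>0.$$
A *minimizer* is any element of $\arg\min_{\mathcal F}\widehat{\mathcal L}$. The expectation of the first term is denoted by $\mathcal L_{\rm align}(f)$.

### 2.3 Downstream task

The labeled dataset $D_t$ is independent of $D_s$. For each $k\in[K]$ it contains two views of each of $n_t(k)\ge1$ draws from the target class distribution $P_t(k)$. Let $\widehat\mu(k)$ be the mean of $f$ over these views. The classifier is
$$Q_f(z)=\arg\max_k\langle\widehat\mu(k),f(z)\rangle,$$
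and $\mathrm{Err}(Q_f)$ is its error probability under $P_t$.

## 3 Theoretical Analysis

### 3.1 Assumptions

Write an input as $x=(u,s)\in[0,1]^{d-1}\times[0,1]$. Let $\mathbb G$ be a closed connected subgroup of $SO(d-1)$, acting by rotations about the center of $[0,1]^{d-1}$. Let $\mathbb B$ be the inscribed ball and $\mathcal M=\mathbb Gu_0\subset\mathbb B$ an orbit. Denote its dimension by $D$, its first Betti number by $b$, and its invariant probability measure by $\mu$.

**Assumption 3.1** (Orbit classes). There are $K\ge2$ equally likely source classes. In class $k$ we have $u\sim\mu$ and $s=k\gamma$, where $0<\gamma\le1/K$. The encoder class has $d^*=K$ and $0<B_1<\sqrt K<B_2$.

Thus $s$ determines the label and $u$ is a nuisance variable, such as pose.

**Assumption 3.2** (Rigid augmentations). The family $\mathcal A$ consists of the $m=q+1\ge2$ maps $(u,s)\mapsto(g_ju,s)$, $0\le j\le q$, where $g_j\in\mathbb G$ and $g_0$ is the identity.

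Throughout, we write
$$\beta=\frac b{m-1}.$$
Appendix A constructs a surjective homomorphism $\chi:\mathbb G\to\mathbb T^b$. Put $a_j=\chi(g_j)$, and let $\mathbb G'$ be the commutator subgroup of $\mathbb G$.

**Definition 3.1.** The family $\mathcal A$ is *generic* if both conditions below hold.

1. Two words in the $g_j^{\pm1}$ generate a dense subgroup of $\mathbb G'$.
2. For each $\epsilon>0$ there is $c>0$ such that $\max_j\|\langle\xi,a_j\rangle\|_{\mathbb T}\ge c\|\xi\|_2^{-\beta-\epsilon}$ for all nonzero $\xi\in\mathbb Z^b$.

If $m\ge3$, or if $\mathbb G$ is abelian, Haar-almost every family is generic (Lemma A.1).

When $P_t=P_s$, the model satisfies Assumptions 4.2, 4.4 and 4.5 of Duan et al. A smooth path in $s$ on the sphere of radius $\sqrt K$, passing through $\sqrt Ke_k$ at $s=k\gamma$, has zero population risk. Hence their Assumption 4.1 holds for every $\alpha$, with a Hölder radius depending on $(\alpha,\gamma,K)$ in place of their normalization to one.

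Their Assumption 4.3 fails when $D\ge1$. The points having a view within $\delta$ of a view of a given point lie in $m^2$ balls of radius $\delta$, so they have mass $O(m^2\delta^D)$. For $\delta\le1/\mathcal K$, making this mass a constant would require $m\gtrsim\mathcal K^{D/2}$.

Constants may depend on $\mathbb G,\mathcal M,\mathcal A,d,K,B_1,B_2,\epsilon$, and in upper bounds on $L$. They do not depend on $n,\mathcal K,W,\gamma,\lambda$ or the target task.

### 3.2 Matching upper and lower bounds

The constant $C_0\ge1$ is fixed in Appendix B.3, so that a budget of $C_0/\gamma$ suffices to encode the classes.

**Theorem 3.1** (Above the threshold). *Suppose Assumptions 3.1 and 3.2 hold and $\mathcal A$ is generic. Let each $P_t(k)$ be supported in $\mathbb B\times[0,1]$ and lie within Wasserstein-1 distance $\rho$ of the source class distribution $P_s(k)$. Let $L\ge1$, $W\ge C_0$, $\mathcal K\ge C_0/\gamma$ and $\epsilon>0$. With probability at least $1-C/n$, every minimizer $f$ satisfies*
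$$\mathbb E_{D_t}\mathrm{Err}(Q_f)\le Cn^\epsilon\Big(\frac{\mathcal K^{2+\beta}}n\Big)^{\frac1{1+\beta}}+C\mathcal K\rho.$$

**Theorem 3.2** (Below the threshold). *Suppose Assumptions 3.1 and 3.2 hold, $D\ge4$ and $P_t=P_s$. For each $\epsilon>0$ there are $L_0$ and $C$ such that the following holds. If $L\ge L_0$, $W\ge n^C$ and*
$$\mathcal K\ge n^{\frac1{2+\beta}+\epsilon},$$
*then with probability at least $1-C/n$ some $f\in\mathcal F$ has $\widehat{\mathcal L}(f)=0$ and does not depend on $s$. Every classifier built on this minimizer has error $1-1/K$.*

This encoder agrees on all $m$ views of every training input, so drawing new views in each epoch does not remove it. The next bound covers smaller budgets and more general augmentations.

**Theorem 3.3** (A floor on the rate). *Suppose Assumption 3.1 holds, $D\ge4$ and $P_t=P_s$. Let $\mathcal A$ be any finite family of measurable self-maps of $\mathbb B\times[0,1]$ that preserve $s$. For each $\epsilon>0$ there are $L_0,C,c>0$ such that the following holds. If $L\ge L_0$, $W\ge n^C$ and*
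$$\max\{C_0/\gamma,\ n^{1/(D-2)}\}\le\mathcal K\le\sqrt n,$$
*then with probability at least $1-C/n$ there is $f\in\mathcal F$ with $\widehat{\mathcal L}(f)=0$ on which every classifier has error at least $c\mathcal K^2n^{-1-\epsilon}$.*

In the two corollaries, Assumption 3.1 holds, $D\ge4$ and $P_t=P_s$. The depth is a sufficiently large constant and the width a sufficiently large power of $n$. Each conclusion holds with probability tending to one.

**Corollary 3.4.** *Fix $\gamma$ and choose $\mathcal K$ by (1).*

*(a) Under Assumption 3.2, if $m-1<b(d+1)/(2\alpha)$, some minimizer has error $1-1/K$. If $m-1>b(d+1)/(2\alpha)$ and $\mathcal A$ is generic, the expected error of every minimizer tends to zero.*

*(b) Let $D\ge4+2\alpha/(d+1)$. Suppose that $b=0$ and $\mathcal A$ is generic, or that $\mathcal A=\{\mathrm{id},\,(u,s)\mapsto(u_0,s)\}$. For each $\epsilon>0$, the supremum of the expected error over all minimizers lies between*
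$$n^{-\frac\alpha{\alpha+d+1}-\epsilon}\quad\text{and}\quad n^{-\frac\alpha{\alpha+d+1}+\epsilon}.$$

*Remark 3.1.* Take $d=21$ and $\alpha=2$. On $S^{10}$, three generic augmentations suffice. On $\mathbb T^{10}$, every family with $m\le55$ admits a useless minimizer, while generic families with $m\ge57$ succeed.

*Remark 3.2.* The second family in (b) is a $(1,1,0,0)$-augmentation, the strongest case of the condition of Duan et al. Their exponent therefore cannot be improved by more than a factor of eight, and this factor is attained on the example.

**Corollary 3.5.** *Suppose Assumption 3.2 holds and $\gamma=n^{-a}$ with $a>0$.*

*(a) If $a<1/(2+\beta)$ and $\mathcal A$ is generic, the budget $\mathcal K=C_0/\gamma$ makes the expected error of every minimizer tend to zero.*

*(b) If $a>1/(2+\beta)$, then for every budget, each minimizer whose norm is within a factor two of the least norm of a minimizer satisfies*
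$$\sup_u\max_{k,l}\|f(u,k\gamma)-f(u,l\gamma)\|_2\le n^{-c}.$$

### 3.3 Proof sketch

**Step 1.** Dirichlet's principle gives an angle of frequency at most $X$ that every augmentation shifts by $O(X^{-\beta})$. A network computes a periodic function of this angle with norm $O(X^2)$.

**Step 2.** At a scale slightly below $n^{-1/D}$, the training views form clusters of bounded size. We show that the shifts can be cancelled consistently within each cluster. Memorizing the corrections takes norm about $X^{-\beta}\sqrt n$. Balancing the two costs gives $n^{1/(2+\beta)}$, which proves Theorem 3.2.

**Step 3.** Conversely, a bounded network of norm $\mathcal K$ has Dirichlet energy $O(\mathcal K)$ at every depth. Its angular frequencies are therefore mostly $O(\sqrt{\mathcal K})$. The Lipschitz bound alone would give $O(\mathcal K)$ and the wrong exponent.

**Step 4.** Generic rotations move each such frequency by at least about $\mathcal K^{-\beta/2}$. The remaining directions cost only logarithmic factors, by the Solovay–Kitaev theorem. An encoder with constant within-class variance thus has alignment loss at least about $\mathcal K^{-\beta}$. An interpolating encoder has alignment loss at most about $\mathcal K^2/n$. Comparing the two gives Theorem 3.1.

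## 4 Conclusions

On orbit classes, ACT does not need augmentations that shrink a class: three generic rotations identify the labels. The price is a factor $\mathcal K^{b/(m-1)}$ in unlabeled data, and this exponent is sharp for $D\ge4$ and sufficiently large networks.

Our lower bounds concern minimizers of the ACT risk. They are not information-theoretic, and they do not say which minimizer gradient descent finds. We have not determined the threshold for $D\le3$, or the exact error rate above the threshold when $b>0$.

## A Explanation of the Betti Number

The group $\mathbb G'$ is closed and connected, and it is semisimple or trivial. Let $\mathbb H$ be the stabilizer of $u_0$. The quotient $\mathbb G/\mathbb G'\mathbb H$ is a compact connected abelian Lie group, hence a torus.

Its dimension is $b$. Indeed, invariant forms compute the real cohomology of $\mathbb G/\mathbb H$ (Chevalley & Eilenberg, 1948). The closed invariant one-forms are the functionals on $\mathfrak g$ that vanish on $[\mathfrak g,\mathfrak g]+\mathfrak h$, and invariant functions are constant.

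Let $\chi:\mathbb G\to\mathbb T^b$ be the quotient map and set $\Phi(gu_0)=\chi(g)$. The map $\Phi:\mathcal M\to\mathbb T^b$ is smooth, its fibers are the $\mathbb G'$-orbits, and it sends $\mu$ to the uniform distribution. Moreover,
$$\Phi(g_ju)=\Phi(u)+a_j.\tag{2}$$

For a generic family, every invariant $v\in L^2(\mu)$ is constant. The first condition of Definition 3.1 makes $v$ a function of $\Phi$, and the second removes its nonzero frequencies. So every population minimizer assigns orthogonal constant vectors to the classes.

**Lemma A.1.** *If $m\ge3$ or $\mathbb G$ is abelian, then almost every $(g_1,\dots,g_q)$ is generic.*

*Proof.* For $\xi\ne0$ the variables $\langle\xi,a_j\rangle$, $1\le j\le q$, are independent and uniform on $\mathbb T$. They all lie within $\|\xi\|_2^{-\beta-\epsilon}$ of zero with probability at most $2^q\|\xi\|_2^{-b-q\epsilon}$, which is summable. Almost surely none of them is zero. Borel–Cantelli, applied for rational $\epsilon$, gives the second condition.

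The first condition is trivial for abelian $\mathbb G$. Otherwise, the pairs that generate a dense subgroup of $\mathbb G'$ form a nonempty (Auerbach, 1934) and Zariski open (Field, 1999) set $\Omega$. It is therefore open and of full measure.

A Haar element of $\mathbb G$ can be written as $g_j=z_js_j$, with $z_j$ central and $s_j$ Haar in $\mathbb G'$. Almost surely $(s_1,s_2)\in\Omega$. The groups $\langle g_1,g_2\rangle$ and $\langle s_1,s_2\rangle$ have the same commutator subgroup. This subgroup is dense in $[\mathbb G',\mathbb G']=\mathbb G'$, so it contains a pair from $\Omega$. ∎

## B Deferred Proofs

### B.1 Rules for building networks

We use the recursive description of E & Wojtowytsch (2020). On the cube, let $\mathcal D_0=\{1,x_1,\dots,x_d\}$. Let $\mathcal D_{l+1}$ consist of the functions $(\sum_ic_i\varphi_i)_+$, where the sum is finite, $\varphi_i\in\mathcal D_l$ and $\sum_i|c_i|\le1$. All these functions are nonnegative, so $\mathcal D_l\subset\mathcal D_{l+1}$.

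A function has *cost* at most $T$ at depth $l$ if it equals $\sum_ic_i\varphi_i$ with $\varphi_i\in\mathcal D_l$ and $\sum_i|c_i|\le T$. It is then bounded by $T$ and is $T$-Lipschitz.

By homogeneity of the ReLU, each output of a network with $\kappa\le\mathcal K$ has cost at most $\mathcal K$. Conversely, outputs of cost at most $\mathcal K$ are realized with hidden row sums at most one, hence with $\kappa\le\mathcal K$. We use three rules.

**(R1)** Cost is subadditive and homogeneous, and $v_+$ costs no more than $v$. So an absolute value, maximum, minimum or median of a fixed number of functions costs at most a constant times the sum of their costs. It adds a constant to the depth.

**(R2)** Let $v$ have cost at most $T$. Let $F$ be continuous and piecewise linear, with slope jumps of total size $J$ in $[-T,T]$. Then $F\circ v$ has cost at most $|F(0)|+(|F'(0^+)|+2J)T$ with one more layer. To see this, expand $F$ as an affine function plus multiples of $(\pm(t-t_i))_+$.

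**(R3)** Let $\varphi(u)$ be a fixed smooth function on $\mathbb R^{d-1}$. On any finite subset $S$ of the cube, it agrees with a network of cost $C$, depth two and width $O(|S|)$.

To prove (R3), extend $\varphi$ from the cube to a smooth periodic function, and argue as in Breiman (1993). By (R2), a Fourier mode of frequency $\omega$ is a uniform limit of networks of cost $C(1+\|\omega\|_2)^2$. The Fourier coefficients decay rapidly, so $\varphi$ is a uniform limit of networks of bounded cost.

The bumps $(1-\|u-u'\|_1/\delta)_+$, for $u'\in S$ and small fixed $\delta$, span all functions on $S$. A sufficiently small residual on $S$ can therefore be removed at cost one. By Carathéodory's theorem, $|S|+1$ of the resulting terms reproduce the values on $S$ at no greater cost.

### B.2 An interpolation lemma

Call $y:S\to\mathbb R$ *$h$-locally constant* if $y(u)=y(u')$ whenever $\|u-u'\|_\infty\le h$.

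**Lemma B.1.** *Let $D\ge4$, $\epsilon>0$ and $0<h\le1$. Every $h$-locally constant $y:S\to[-1,1]$, with $S\subset[0,1]^D$, agrees on $S$ with a network of cost $Ch^{-D/2-\epsilon}$, depth $C$ and width $Ch^{-C}$. Here $C$ depends only on $D$ and $\epsilon$.*

The proof uses randomized Hadamard matrices, as in Ailon & Chazelle (2009), and a median over shifted grids, as in Lu et al. (2021).

*Proof.* Fix an integer $J\ge5D/\epsilon$ and put $P=2DJ+1$. Choose an integer $p\equiv1\pmod P$ with $(2/h)^{1/J}\le p\le Ch^{-1/J}$, and put $Q=p^D$.

*Digits.* Fix $r\in\{0,\dots,P-1\}$ and let $w_i=u_i/2+r/P$. For $1\le\ell\le J$ define
$$\nu_\ell(u)=\sum_{i=1}^Dp^{i-1}\lfloor p\{p^{\ell-1}w_i\}\rfloor\in\{0,\dots,Q-1\}.$$
If $u$ and $u'$ have the same $J$ codes, then $\|(u_i-u_i')/2\|_{\mathbb T}<p^{-J}$ for all $i$, so $\|u-u'\|_\infty\le h$. Hence on $S$, the function $y$ is a table of $(\nu_1,\dots,\nu_J)$ with entries in $[-1,1]$.

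Call $u$ *good* if $\{p^\ell w_i\}\ge1/P$ for all $i\le D$ and $1\le\ell\le J$. Restrict $t\mapsto\lfloor p\{t\}\rfloor$ to the set $\{pt\}\ge1/P$, and fill the gaps linearly. The result has $2p$ breakpoints per period and slopes at most $Pp^2$.

By (R2), at good points each digit in $\nu_\ell$ is computed at cost $Cp^{2\ell+1}$, and $\nu_\ell$ at cost $CQp^{2\ell}$. Applying (R2) again, any $\pm1$-valued function of $\nu_\ell$ is computed at cost $CQ^2p^{2\ell}$.

*Tables.* We bound by induction a cost $c_\ell$ sufficient to evaluate any table $Y(\nu_1,\dots,\nu_\ell)\in[-1,1]$ at good points. Clearly $c_0=1$.

Write $\nu'=(\nu_1,\dots,\nu_{\ell-1})$. Take a Hadamard matrix $H$ of order $Q'\in[Q,2Q)$, and put $T=\sqrt{2\log(8Q^J)}$. For signs $\zeta_\nu$, define
$$Y_j(\nu')=\frac1{T\sqrt{Q'}}\sum_{\nu<Q}H_{j\nu}\zeta_\nu Y(\nu',\nu).$$
With random signs, Hoeffding's inequality gives $\mathbb P(|Y_j(\nu')|>1)\le1/(4Q^J)$. There are at most $2Q^J$ entries, so some choice of signs puts them all in $[-1,1]$. Orthogonality gives
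$$Y(\nu',\nu)=\frac T{\sqrt{Q'}}\sum_{j<Q'}\zeta_\nu H_{j\nu}\,Y_j(\nu').$$
For $\zeta=\pm1$ and $|z|\le1$ we have $\zeta z=|z+\zeta|-1$. Each product therefore costs a constant times the *sum* of the costs of its factors, and
$$c_\ell\le CT\sqrt Q\,(c_{\ell-1}+Q^2p^{2\ell}).$$
Since $D\ge4$, we have $p^2\le\sqrt Q$. It follows that
$$c_J\le(J+1)(CT)^JQ^{J/2+5/2}\le Ch^{-D/2-\epsilon}.$$
Each level adds one layer and makes $Q'$ recursive calls. So the depth is bounded and the width is polynomial in $1/h$.

*Shifts.* Since $p^\ell\equiv1\pmod P$, each pair $(i,\ell)$ violates goodness for exactly one $r$. Every $u$ is thus good for at least $DJ+1$ of the $P$ shifts. The median of the $P$ networks equals $y$ on $S$. ∎

Cover $\mathcal M$ by finitely many cubes $U_\iota=\{u:\|u-o_\iota\|_\infty<r_\iota\}$ with $o_\iota\in\mathcal M$, and let $2U_\iota$ be their concentric doubles. Choose them so small that, on $\mathcal M\cap2U_\iota$, some projection onto $D$ coordinates is bi-Lipschitz and $\Phi$ is the reduction modulo one of a smooth map $\mathbb R^{d-1}\to\mathbb R^b$.

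Suppose $S\subset\mathcal M$, $y:S\to[-1,1]$, and $v_\iota=y$ on $S\cap2U_\iota$. Then on $S$,
$$y(u)=\max_\iota\min\{v_\iota(u),\ 3-2\|u-o_\iota\|_\infty/r_\iota\}.\tag{3}$$
Indeed, no term exceeds $y(u)$, and a term with $u\in U_\iota$ equals it. Applying Lemma B.1 to each projection and then (R1) gives the following.

**Lemma B.2.** *Lemma B.1 also holds for $S\subset\mathcal M$, with constants depending on $\mathcal M$.*

### B.3 From a scalar to an encoder of zero risk

Put $t_k=(k-\frac12)/K$. For small $\tau>0$, fix a continuous path $\Gamma:\mathbb R\to\mathbb R^K$ with finitely many linear pieces such that

- $(1-\tau)\sqrt K\le\|\Gamma\|_2\le\sqrt K$ everywhere;
- $\Gamma(t)=\sqrt Ke_k$ when $|t-t_k|\le(1-\tau)/(2K)$;
- $\Gamma(t)=\sqrt Ke_1$ when $t\le t_1$.

Polygonal approximations of circular arcs provide such a path. Call $(y_1,\dots,y_n)$ *balanced* if $\Sigma=\frac1n\sum_i\Gamma(y_i)\Gamma(y_i)^\top$ satisfies $\|\Sigma-I\|_{\rm op}\le2K\tau$. Fix $\tau<1/(4K)$ so small that this forces $B_1\le\|\Sigma^{-1/2}\Gamma\|_2\le B_2$ everywhere.

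**Lemma B.3.** *Suppose a scalar network $y$ takes the same value $y_i$ on both views of input $i$, and $(y_i)$ is balanced. Then $f=\Sigma^{-1/2}\Gamma\circ y$ has $\widehat{\mathcal L}(f)=0$, satisfies $B_1\le\|f\|_2\le B_2$, and has norm at most $C(1+\mathrm{cost}(y))$.*

*Proof.* The two views have equal features, and the empirical cross-moment matrix is $\Sigma^{-1/2}\Sigma\Sigma^{-1/2}=I$. The norm bound follows from (R2). ∎

Two kinds of sequence are balanced.

1. A sequence with values in $\{t_1,\dots,t_K\}$ is balanced if all frequencies are within $2\tau$ of $1/K$.
2. For $U$ uniform on $[0,1]$, we have $\|\mathbb E\Gamma(U)\Gamma(U)^\top-I\|_{\rm op}\le K\tau$. By Hoeffding's inequality and the Lipschitz continuity of $\Gamma$, with probability $1-Ce^{-cn}$ an i.i.d. uniform sequence stays balanced when each term is moved by at most a small constant.

The function $y^0=(s/\gamma-\frac12)/K$ equals $t_k$ on class $k$ and has cost at most $2/\gamma$. Its values on the sample are balanced with probability $1-Ce^{-cn}$. Fix $C_0\ge1$ so large that the encoder it gives has width at most $C_0$, and the norm bound of Lemma B.3 is at most $C_0/(2\gamma)$. This encoder has one hidden layer.

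### B.4 Proof of Theorem 3.2

We may assume that $\epsilon\le1$ and that $n$ is large. We construct a scalar network $y(u)$ of cost $Cn^{1/(2+\beta)+\epsilon}$ to which Lemma B.3 applies. Replacing $\epsilon$ by $\epsilon/2$ then gives the required encoder. Its features are independent of the label, so every classifier built on them has error $1-1/K$.

Let $u_1,\dots,u_n$ be the nuisance parts of the inputs, and let $S=\{g_ju_i:i\le n,\ 0\le j\le q\}$. Put
$$h=n^{-(1+\epsilon)/D},\qquad R=\lceil2/\epsilon\rceil+1.$$
Note that $h^{-D/2-\epsilon}\le n^{1/2+\epsilon}$.

Define a multigraph on $[n]$, with loops allowed. Whenever $\|g_ju_i-g_{j'}u_{i'}\|_\infty\le h$, draw an edge from $i$ to $i'$ with label $e_j-e_{j'}\in\mathbb Z^q$, where $e_0=0$. Reversing an edge negates its label.

**Lemma B.4.** *With probability at least $1-C/n$, every component has fewer than $R$ vertices.*

*Proof.* Given $u_{i'}$, a different vertex $i$ is adjacent to $i'$ with probability at most $Ch^D$, because each $g_j$ preserves $\mu$. Removing leaves one at a time shows that a given tree on $R$ vertices is present with probability at most $(Ch^D)^{R-1}$. There are at most $Cn^R$ such trees. The union bound gives $Cn^{1-\epsilon(R-1)}\le C/n$. ∎

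We work on this event.

**The case $b=0$.** Distribute the components greedily into $K$ groups whose sizes differ by at most $R$. Let $y=t_k$ on all views of the inputs in group $k$. This function is $h$-locally constant on $S$, and its values are balanced. Lemma B.2 realizes it at cost $Cn^{1/2+\epsilon}$.

**The case $b\ge1$.** We proceed in three steps.

*An almost invariant angle.* Let $X=\lceil n^{1/(4+2\beta)}\rceil$. Divide $\mathbb T^q$ into $\lfloor X^\beta\rfloor^q\le X^b$ equal boxes. Two vectors $\xi\in\{0,\dots,X\}^b$ place $(\langle\xi,a_j\rangle)_{1\le j\le q}$ in the same box. Their difference, again called $\xi$, satisfies $0<\|\xi\|_\infty\le X$ and
$$\langle\xi,a_j\rangle\equiv\eta_j\pmod1,\qquad|\eta_j|\le\eta:=2X^{-\beta},$$
for some real numbers $\eta_j$, with $\eta_0=0$. The angle $\theta=\langle\xi,\Phi\rangle$ is uniform on $\mathbb T$. By (2), $\theta(g_ju)=\theta(u)+\eta_j$.

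*Cancelling the shifts.* For $z\in\mathbb Z^q$ write $a(z)=\sum_jz_ja_j\in\mathbb T^b$ and $\eta(z)=\sum_jz_j\eta_j\in\mathbb R$. Along an edge from $i$ to $i'$ with label $z$, the increment $\Phi(u_{i'})-\Phi(u_i)$ is within $Ch$ of $a(z)$.

Consider a cycle of length at most $R$ whose labels sum to $z$. Then $\|z\|_1\le2R$, and $a(z)$ is within $CRh$ of zero. There are finitely many such $z$, and the $a_j$ do not depend on $n$. So for large $n$ we have $a(z)=0$ exactly. This makes $\eta(z)$ an integer. Since $|\eta(z)|\le2R\eta<1$, it is zero.

Choose a rooted spanning tree in each component. Set $c_i=0$ at the roots, and set $c_{i'}=c_i-\eta(z)$ along tree edges. Every other edge closes a cycle of length at most $R$, so the same relation holds on it. Therefore
$$\psi(g_ju_i)=c_i-\eta_j$$
is well defined and $h$-locally constant on $S$. We have $|c_i|\le2R\eta$ and $|\psi|\le2R\eta$, and
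$$\theta(g_ju_i)+\psi(g_ju_i)=\theta(u_i)+c_i\quad\text{for all }j.\tag{4}$$
Lemma B.2, applied to $\psi/(2R\eta)$, realizes $\psi$ at cost $CX^{-\beta}n^{1/2+\epsilon}$.

*Assembling the network.* Let $\Lambda(t)=2\|t\|_{\mathbb T}$, and define $y=\Lambda(\theta+\psi)$ on $S$. By (4), $y$ takes a single value $y_i$ on all views of input $i$. This value is within $4R\eta=o(1)$ of $\Lambda(\theta(u_i))$. The latter variables are i.i.d. uniform on $[0,1]$, because $\xi$ does not depend on the data. So $(y_i)$ is balanced with probability $1-Ce^{-cn}$.

To keep the costs additive, we reduce $\theta$ modulo one before adding $\psi$. By (R3), a network $\theta_\iota$ of cost $CX$ agrees with $\theta$ modulo one on $S\cap2U_\iota$. For $r=0,1,2$, choose a continuous, piecewise linear, 1-periodic $F_r$ with $|F_r|\le2$ such that $F_r(t)\equiv t\pmod1$ unless $\{t\}\in(r/3,(r+1)/3)$. By (R2), $F_r\circ\theta_\iota$ has cost $CX^2$.

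Let $\Lambda_0$ equal $\Lambda$ on $[-3,3]$ and vanish elsewhere. At each point of $S\cap2U_\iota$, at least two of the three functions $\Lambda_0(F_r\circ\theta_\iota+\psi)$ equal $y$. Take their median and combine the patches by (3). The resulting network has bounded depth, width at most $n^C$, and cost at most
$$C\big(X^2+X^{-\beta}n^{1/2+\epsilon}\big)\le Cn^{\frac1{2+\beta}+\epsilon}.\qquad∎$$

### B.5 Proof of Theorem 3.3

We may assume that $\epsilon\le1/(D-2)$ and that $n$ is large. Some projection $\Pi$ onto $D$ coordinates maps $\mathcal M$ onto a set containing a cube $I$. The measure $\mu$ is normalized surface measure and $\Pi$ is 1-Lipschitz. Hence $\mu(\Pi^{-1}E)\ge c\,\mathrm{vol}(E)$ for Borel $E\subset I$. Put
$$N=\lceil(\mathcal Kn^{-\epsilon})^{2/D}\rceil,\qquad Z=\lceil(4n)^{1/D}/N\rceil.$$
The hypotheses on $\mathcal K$ give $N\le2(\mathcal Kn^{-\epsilon})^{2/D}$ and $NZ\le Cn^{1/D}$.

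Divide $I$ into $N^D$ equal cells. Divide the concentric half-size cube of each cell into $Z^D$ equal open subcells. For one of the $Z^D$ positions, the $N^D$ subcells in that position contain at most $2n/Z^D\le N^D/2$ projected training views in total. Select these subcells. At least half of them are empty.

The selected subcells are at mutual distance at least $c/N$. Lemma B.1 gives a network $w_1$ of cost $CN^{D/2+\epsilon}$ that equals one on the empty ones and zero on the occupied ones.

For each coordinate, take a sum of $N$ trapezoids of height one, supported on the sides of the selected subcells and equal to one on their middle halves. Let $w_2$ be the minimum of these $D$ functions. By (R2), it has cost $CN^2Z$.

The network $w=(\min\{w_1,w_2\})_+\circ\Pi$ vanishes on every training view, and
$$\mu(w=1)\ge cN^D/(NZ)^D\ge c\mathcal K^2n^{-1-2\epsilon}.$$
Since $n^{1/D}\le\mathcal K^{1-2/D}$, its cost is at most
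$$C\mathcal K\big(n^{-\epsilon+\epsilon/D}+n^{-2\epsilon/D}\big)=o(\mathcal K).$$

Apply Lemma B.3 to $y^0-w$. The encoder has zero risk and norm at most $C_0/(2\gamma)+o(\mathcal K)\le\mathcal K$. Wherever $w(u)=1$, we have $y^0-w<0$ in every class, so all classes have the same features. Every classifier therefore has error at least $(1-1/K)\,\mu(w=1)$. Replacing $\epsilon$ by $\epsilon/2$ finishes the proof. ∎

### B.6 A Poincaré inequality for networks

In this subsection $v(u)$ has cost at most $\mathcal K$ at any depth, where $\mathcal K\ge1$, and $|v|\le B_2$ on $\mathcal M$. Norms without subscripts are those of $L^2(\mu)$. Put
$$\widehat v(\xi)=\int v\,e^{-2\pi i\langle\xi,\Phi\rangle}d\mu,\qquad\mathcal E(v)=\sum_{j=1}^q\|v\circ g_j-v\|^2.$$

**Lemma B.5.** $\sum_{\xi\in\mathbb Z^b}\|\xi\|_2^2\,|\widehat v(\xi)|^2\le C\mathcal K$.

*Proof.* The argument is the one behind Kato's inequality; compare Brezis & Ponce (2008). Pull functions back to $\mathbb G$ by $g\mapsto gu_0$. Let $\Delta$ be the Laplacian of a bi-invariant metric, and integrate against Haar probability measure.

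Replace each ReLU in the representation of $v$ by $\phi(t)=\delta\log(1+e^{t/\delta})$. This gives smooth functions $v_\delta$ that converge uniformly to $v$ as $\delta\to0$. Since $0\le\phi'\le1$ and $\phi''\ge0$, every smooth $w$ satisfies
$$-\Delta\phi(w)=-\phi'(w)\Delta w-\phi''(w)|\nabla w|^2\le(-\Delta w)_+.$$
Laplacians integrate to zero, so
$$\|\Delta\phi(w)\|_{L^1}=2\int(-\Delta\phi(w))_+\le2\int(-\Delta w)_+=\|\Delta w\|_{L^1}.$$
Induction over the layers gives $\|\Delta v_\delta\|_{L^1}\le C\mathcal K$. Therefore
$$\int|\nabla v_\delta|^2=-\int v_\delta\Delta v_\delta\le C\mathcal K\,(B_2+o(1)).$$
The functions $e^{2\pi i\langle\xi,\chi\rangle}$ are orthonormal eigenfunctions of $-\Delta$. Their eigenvalues are at least $c\|\xi\|_2^2$, because the differential of $\chi$ is surjective. Expanding in eigenfunctions proves the bound for $v_\delta$, and Fatou's lemma passes it to $v$. ∎

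We use the existence part of the Solovay–Kitaev theorem (see Dolgopyat, 2002; Varjú, 2013; Kuperberg, 2023). *If a finite symmetric set generates a dense subgroup of a compact connected semisimple Lie group, then for $0<\delta\le1$ every element is within $\delta$ of a word of length at most $C\log^C(2/\delta)$.*

**Lemma B.6.** *If $\mathcal A$ is generic, then for $\epsilon>0$ and $0<t\le1$,*
$$\mathrm{Var}_\mu(v)\le Ct+C(\mathcal K/t)^{\beta+\epsilon}\,\mathcal E(v).$$

*Proof.* Let $\bar v(u)=\int_{\mathbb G'}v(gu)\,dg$. This is the orthogonal projection of $v$ onto the functions of $\Phi$, so
$$\mathrm{Var}_\mu(v)=\|v-\bar v\|^2+\sum_{\xi\ne0}|\widehat v(\xi)|^2.$$

By the first genericity condition, each $g\in\mathbb G'$ is within $t/\mathcal K$ of a word in the $g_j^{\pm1}$ of length $\ell\le C\log^C(2\mathcal K/t)$. Telescoping along the word, and using that $v$ is $\mathcal K$-Lipschitz, gives $\|v\circ g-v\|\le\ell\sqrt{\mathcal E(v)}+Ct$. Averaging over $g$ yields
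$$\|v-\bar v\|^2\le C(\mathcal K/t)^\epsilon\mathcal E(v)+Ct^2.$$

By Lemma B.5, the frequencies with $\|\xi\|_2^2>\mathcal K/t$ contribute at most $Ct$. For the others, (2), Bessel's inequality and the second genericity condition give
$$\mathcal E(v)\ge\sum_\xi\sum_j|e^{2\pi i\langle\xi,a_j\rangle}-1|^2|\widehat v(\xi)|^2\ge c(\mathcal K/t)^{-\beta-\epsilon}\sum_{0<\|\xi\|_2^2\le\mathcal K/t}|\widehat v(\xi)|^2.$$
Adding the three contributions proves the lemma. ∎

### B.7 Proof of Theorem 3.1

Let $t=(\mathcal K^{2+\beta}/n)^{1/(1+\beta)}$. We may assume that $n$ is large and that $t\le n^{-\epsilon}$, since otherwise the claim is trivial. Then $t\ge1/n$ and $\mathcal K^2/n\le n^{-\epsilon}$. We use two published bounds.

- On any $n$ points of the cube, the functions of cost $\mathcal K$ at depth $L$ have Rademacher complexity at most $C\mathcal K/\sqrt n$ (Golowich et al., 2018).
- Suppose a uniformly bounded class has Rademacher complexity at most $\mathcal R$ on any $n$ points. With probability $1-1/n$, every member that vanishes on an i.i.d. sample of size $n$ has mean square at most $C(\mathcal R^2\log^3n+\log n/n)$. This is Theorem 1 of Srebro et al. (2010) for the squared loss.

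*From the sample to the population.* By Appendix B.3, with probability $1-Ce^{-cn}$ the minimum risk is zero. Every minimizer $f$ then agrees on the two views of each input, and its empirical second moment is $I$.

Apply the two bounds to the functions $(x_1,x_2)\mapsto v(x_1)-v(x_2)$, where $v$ is a coordinate of a member of $\mathcal F$. With probability $1-C/n$, every minimizer satisfies
$$\mathcal L_{\rm align}(f)\le C\mathcal K^2\log^3n/n.\tag{5}$$
Next write each product of two coordinates as a difference of squares. Symmetrization, contraction and the bounded differences inequality give, with probability $1-C/n$ and for every minimizer,
$$\|\mathbb Ef(x_1)f(x_1)^\top-I\|_F\le C(\mathcal K+\sqrt{\log n})/\sqrt n=o(1).\tag{6}$$

*Concentration within classes.* Let $\mu_k$ be the mean of $f$ under $P_s(k)$, and put
$$V=\max_{k\in[K],\,A\in\mathcal A}\mathbb E_{x\sim P_s(k)}\|f(Ax)-\mu_k\|_2^2.$$
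Each coordinate $v$ of $f(\cdot,k\gamma)$ has cost at most $\mathcal K$ and satisfies $\mathcal E(v)\le Km^2\mathcal L_{\rm align}(f)$. The augmentations preserve $P_s(k)$. Apply Lemma B.6 with $\epsilon/8$ in place of $\epsilon$. Using (5), $\mathcal K/t\le n^2$ and $(\mathcal K/t)^\beta\mathcal K^2/n=t$, we obtain
$$V\le Cn^{\epsilon/2}t=o(1).\tag{7}$$

*Separation between classes.* By (6) and (7), the square matrix $U=K^{-1/2}(\mu_1,\dots,\mu_K)$ satisfies $UU^\top=I+o(1)$. Hence $U^\top U=I+o(1)$. For large $n$, this gives $|\langle\mu_k,\mu_l\rangle-K\mathbb 1\{k=l\}|\le1/4$.

Put $r=1/(8B_2)$. Suppose that $\|f(z)-\mu_k\|_2\le r$ and that $\|\widehat\mu(l)-\mu_l\|_2\le r$ for all $l$. Then each score $\langle\widehat\mu(l),f(z)\rangle$ is within $1/2$ of $K\mathbb 1\{k=l\}$, so $Q_f(z)=k$.

*Transfer.* The function $\phi_k(w)=(\|w-\mu_k\|_2-r/2)_+$ is convex and 1-Lipschitz, and it is at most $\|w-\mu_k\|_2^2/r$. Since $f\circ A$ is $\sqrt K\mathcal K$-Lipschitz,
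$$\mathbb E_{z\sim P_t(k)}\phi_k(f(Az))\le V/r+\sqrt K\mathcal K\rho\qquad\text{for all }A\in\mathcal A.$$
By convexity, the same bound holds for $\mathbb E\phi_k(\widehat\mu(k))$. The identity belongs to $\mathcal A$. Markov's inequality therefore bounds the probability that any of the $K+1$ conditions above fails by $C(V+\mathcal K\rho)$. Together with (7), this proves the theorem. ∎

### B.8 Proofs of the corollaries

*Proof of Corollary 3.4.* Under (1), $n=\mathcal K^{2+2\alpha/(d+1)}$. Comparing $\beta$ with $2\alpha/(d+1)$ in Theorems 3.1 and 3.2 gives (a).

In (b), $\mathcal K^2/n=n^{-\alpha/(\alpha+d+1)}$, and the condition on $D$ says that $\mathcal K\ge n^{1/(D-2)}$. Theorem 3.3 gives the lower bound for both families. Theorem 3.1 with $\beta=0$ gives the upper bound for the first.

For the second family, repeat Appendix B.7 with $\mu_k=f(u_0,k\gamma)$. Both augmentations are 1-Lipschitz, and $V\le2K\mathcal L_{\rm align}(f)$ holds directly. Thus (5) replaces (7), and the rest of the argument is unchanged. ∎

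*Proof of Corollary 3.5.* Part (a) follows from Theorem 3.1.

For (b), choose $\epsilon>0$ with $1/(2+\beta)+\epsilon<a$, and put $\mathcal K_1=n^{1/(2+\beta)+\epsilon}$. If $\mathcal K\le\mathcal K_1$, every minimizer has norm at most $\mathcal K_1$. Otherwise Theorem 3.2 supplies a minimizer of norm at most $\mathcal K_1$. In either case the minimizers in question have norm at most $2\mathcal K_1$. Hence
$$\|f(u,k\gamma)-f(u,l\gamma)\|_2\le2K^{3/2}\mathcal K_1\gamma\le n^{-c}$$
for large $n$. ∎
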